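# Multi-Group Quadratic Discriminant Analysis via Iterated Projection: Polynomial-Time Limits under Sparse PCA Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods make quadratic discriminant analysis scalable by reducing $p$ predictors to a few sparse directions built from the group means. They need not approach the Bayes error, and we ask how much of this loss every efficient method must incur. We study Gaussian groups with bounded mean differences and well-conditioned covariances, whose posterior probabilities depend on $r$ linear combinations of $s$ variables. We call the joint law of these combinations and the label the *core*.

Assuming the conjectured hardness of sparse PCA, we determine, for every fixed core, the smallest error that a polynomial-time method can guarantee when $s\log p\ll n\le s^{2-\delta}$ and $s^{2+\delta}\le p\le s^{\mathcal O(1)}$. It is the Bayes error of the smallest subspace that contains the standardized group means and is invariant under the standardized group covariances. An iterated projection attains this error unconditionally in $\mathcal O(np\log n)$ operations. For cores of bounded dimension that vary with $n$, our bounds match up to a constant factor in $n$ and an arbitrarily small slack in the error. In a block factor model with $p$ a large power of $s$, we also determine the constant.

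## 1 Introduction

Sparse linear discriminant analysis approaches the Bayes error once $n\gg s\log p$, where $s$ is the number of relevant variables (Cai and Zhang, 2019). With unequal covariances, the Bayes rule can have order $s^2$ coefficients. Methods that estimate all of them work with $p\times p$ matrices, and their guarantees then require $n\gg s^2\log p$ (Jiang et al., 2018; Cai and Zhang, 2021).

Gaynanova and Wang (2019), for two groups, and Wang and Wang (2026), for $G$ groups, instead apply quadratic discriminant analysis (QDA) after projecting onto sparse estimates of the directions $\Sigma_g^{-1}(\mu_h-\mu)$. The multi-group method is called MGQDA. Its classification guarantee is stated for $n\gg s^2\log(ps^2)$, and its target is the projected population rule. This leaves two questions. How close to the Bayes error can a scalable quadratic rule come at the sample size of linear discriminant analysis? Would more computation help?

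We answer both for Gaussian groups whose posterior probabilities depend on a few sparse directions.

1. Repeatedly applying the covariance differences to the Fisher directions generates a *reachable subspace*. A method whose cost is linear in $p$ attains the Bayes error of this subspace once $n\gg s\log p$.
2. If sparse PCA is hard and $s^{2+\delta}\le p\le s^{\mathcal O(1)}$, no polynomial-time method can guarantee a smaller error while $n\le s^{2-\delta}$. This holds for each core separately.
3. When some directions are only weakly reachable, a single geometric quantity governs both bounds. In a block factor model with $p$ a large power of $s$, we find the exact polynomial-time learning curve under the same conjecture.

The closest earlier results concern one hidden direction. Yi et al. (2016) show, for statistical query algorithms, how noisy labels interpolate between the $s\log p$ and $s^2$ regimes. Azar and Nadler (2024) give low-degree bounds for a semi-supervised analogue. Arpino and Venkataramanan (2023) show that the corresponding gap in mixed sparse regression is confined to a symmetric case.

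The idea that learned directions unlock further ones comes from staircase results for multi-index models (Abbe et al., 2022; Troiani et al., 2024; Damian et al., 2025). Those results assume isotropic covariates and give lower bounds for restricted classes of algorithms. We allow unknown covariances, characterize the classification error itself, and obtain lower bounds by reduction.

Section 2 defines the reachable subspace and the method. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $U$, $P_U$ is the orthogonal projector and $P_U^\perp=I-P_U$. Throughout, $p\ge3$ and
$$\varepsilon=\sqrt{s\log p/n}.$$

## 2 Methodology

We observe $n$ independent copies of $(X,Y)$, where $P(Y=g)=\pi_g$ and $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ for $g=1,\dots,G$. Put
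$$\mu=\sum_g\pi_g\mu_g,\qquad \Sigma=\sum_g\pi_g\Sigma_g,\qquad \beta_g=\Sigma^{-1}(\mu_g-\mu),\qquad T_g=\Sigma^{-1}(\Sigma_g-\Sigma).$$

### 2.1 Background and Motivation

Let $B\in\mathbb R^{p\times r}$ satisfy $B^\top\Sigma B=I$, and suppose that its column space contains every $\beta_g$ and every column of every $T_g$. Equivalently, the posterior probabilities depend on $X$ only through $\zeta=B^\top(X-\mu)$ (Cook and Forzani, 2009). The **core** $\mathcal M$ is the law of $(\zeta,Y)$. In group $g$,
$$\zeta\sim\mathcal N(m_g,\Lambda_g),\qquad m_g=B^\top(\mu_g-\mu),\qquad \Lambda_g=B^\top\Sigma_gB.$$
For a subspace $U\subset\mathbb R^r$, let $R(U)$ be the Bayes error based on $P_U\zeta$. The full Bayes error is $R^*=R(\mathbb R^r)$.

Define the **leakage** $\ell(U)$ and the associated error profile by
$$\ell(U)^2=\sum_g\left(\|P_U^\perp m_g\|_2^2+\|P_U^\perp\Lambda_gP_U\|_F^2\right),\qquad R_\rho=\max\{R(U):\ell(U)\le\rho\}.\tag{1}$$
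Small leakage means that the label and $P_U\zeta$ say little about the conditional mean of the remaining directions.

The **reachable subspace** $\mathcal K$ is the smallest subspace with zero leakage. It is spanned by the vectors $\Lambda_{g_1}\cdots\Lambda_{g_j}m_h$, $j\ge0$. Continuity and compactness give
$$R_\rho\downarrow R_0=R(\mathcal K)\quad\text{as }\rho\downarrow0.\tag{2}$$
In control theory, $\mathcal K$ is the controllable subspace (Kalman, 1963). Krylov spaces of this kind were used for dimension reduction by Cook and Li (2002).

The population MGQDA directions are $\Sigma_g^{-1}(\mu_h-\mu)=B\Lambda_g^{-1}m_h$. They lie in $B\mathcal K$ but need not span it, which suggests iterating the construction.

### 2.2 Proposed Method

Let $\bar X$, $\bar X_g$, $\widehat\Sigma_g$ and $\widehat\pi_g$ be the usual sample quantities, and put $\widehat\Sigma=\sum_g\widehat\pi_g\widehat\Sigma_g$. The method is a sparse block Lanczos iteration with block size $b$ and $J$ rounds. It uses a routine $\operatorname{Solve}(y)$ that returns a sparse approximation of $\Sigma^{-1}y$.

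Start with $V_0=\{0\}$. In round $j=1,\dots,J$:

1. If $j=1$, let $Z_1$ have columns $\operatorname{Solve}(\bar X_g-\bar X)$. Otherwise, let $Z_j$ have columns $\operatorname{Solve}\{(\widehat\Sigma_g-\widehat\Sigma)v\}$, for every group $g$ and every vector $v$ added in round $j-1$.
2. Obtain $V_j$ by adding to $V_{j-1}$ the $b$ leading left singular vectors of $P_{V_{j-1}}^\perp Z_j$, omitting those with singular value zero.

The output is sample QDA applied to the projection of $X$ onto $V_J$.

### 2.3 Sparse Estimation

For $\operatorname{Solve}$ we use iterative hard thresholding with relaxed sparsity (Jain et al., 2014). With $\kappa$ as in (A1) below, put $q=\lceil(1+16\kappa^4)s\rceil$, and let $H_q$ retain the $q$ largest entries in absolute value. Starting at $x^0=0$, run $\lceil\kappa^2\log n\rceil$ steps of
$$x^{i+1}=H_q\{x^i-\kappa^{-1}(\widehat\Sigma x^i-y)\}.$$

The method makes at most $k=GbJ$ calls to $\operatorname{Solve}$. Each matrix–vector product is computed from the data in $\mathcal O(np)$ operations, so the total cost is $\mathcal O(k^3np\log n)$. No $p\times p$ matrix is formed, and the sample is not split.

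## 3 Theoretical Results

We use the following assumptions.

- **(A1) Normality and conditioning.** The groups are Gaussian. For a constant $\kappa\ge2$, we have $\pi_g\ge1/\kappa$ and $\|\mu_g-\mu\|_2\le\kappa$, and the eigenvalues of each $\Sigma_g$ lie in $[1/\kappa,\kappa]$.
- **(A2) Sparse reduction.** The matrix $B$ of Section 2.1 has at most $s$ nonzero rows.
- **(H) Hardness of sparse PCA.** Fix any $\theta>0$ and $\delta\in(0,1)$. Consider $\lfloor t^{2-\delta}\rfloor$ observations in dimension $\lceil t^{2+\delta}\rceil$, drawn either from $\mathcal N(0,I)$ or from $\mathcal N(0,I+\theta vv^\top)$. Here $v$ equals $t^{-1/2}$ on a uniformly random set of $t$ coordinates and zero elsewhere. No polynomial-time test has both error probabilities tending to zero along any sequence $t\to\infty$.

Assumption (A2) holds with some $r\le s$ whenever the posterior probabilities involve only $s$ variables. The other variables may be correlated with these and may differ between groups. We need no irrepresentability or minimal signal condition. Unless stated otherwise, $c$ and $C$ depend only on $\kappa$. Note that $G\le\kappa$.

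Hypothesis (H) is used only for lower bounds. It expresses the familiar $s^2$ barrier for sparse PCA (Berthet and Rigollet, 2013). It follows from the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020), as shown in Appendix E. Algorithms may be randomized, use real arithmetic and be nonuniform, so model parameters can be built into them.

Let $\operatorname{Err}$ be the misclassification probability of a fitted rule, given the training data.

**Theorem 1.** *Assume (A1), (A2) and $\varepsilon\le c$. With probability at least $1-1/p$, the method of Section 2.2 satisfies*
$$\operatorname{Err}\le R_\rho+\rho$$
*in each of the following cases.*

*(a) The parameters are $b=r$ and $J=3r+2$, and $\rho=Cr^{7/2}\varepsilon$.*

*(b) The parameter $J$ is the largest integer with $JG^{J+1}\le\varepsilon^{-1/3}$, $b=G^J$, and*
$$\rho=C\sqrt{\frac{1+L}{\log(1/\varepsilon)}},\qquad L=\sum_g\|\Lambda_g-I\|_F^2.$$

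Part (b) places no restriction on $r$. It is informative when $L$ is bounded, as it is when the Kullback–Leibler divergences between groups are bounded.

For the converse, let $\mathcal P(\mathcal M,s,p)$ be the set of distributions that satisfy (A1)–(A2) and have core $\mathcal M$. Call a core *regular* if it satisfies (A1) itself. The core of any distribution satisfying (A1) is regular once $\kappa$ is replaced by $\kappa^2$. A method **attains level** $a$ if
$$\inf_{\mathcal P(\mathcal M,s,p)}P(\operatorname{Err}\le a)\to1\qquad\text{as }s\to\infty.$$

**Theorem 2.** *Assume (H) and fix $\delta\in(0,1)$. There is $c=c(\kappa,\delta)>0$ with the following property. Let $n$, $p$ and a regular core of dimension $r$ depend on $s$, with*
$$s^{2+\delta}\le p\le s^{\mathcal O(1)},\qquad s\le n\le s^{2-\delta}/r^3.$$
*For every fixed $\gamma>0$, no polynomial-time method attains level $R_{c\varepsilon}-\gamma$, even if it knows the core.*

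The same profile appears in both theorems. For a fixed core, the two bounds meet.

**Corollary 1.** *Fix a regular core and let $n/(s\log p)\to\infty$.*

*(i) Every level above $R(\mathcal K)$ is attained in $\mathcal O(np\log n)$ operations.*

*(ii) Under (H), if $n\le s^{2-\delta}$ and $s^{2+\delta}\le p\le s^{\mathcal O(1)}$, no level below $R(\mathcal K)$ is attained in polynomial time.*

*(iii) Every level above $R^*$ is attained by exhaustive search. It is attained in polynomial time if $n/(s^2\log p)\to\infty$.*

In the regime of (ii), the price of computational efficiency is therefore exactly $R(\mathcal K)-R^*$.

**Remark 1.** Let $r$ be bounded, and for $a\le1-\max_g\pi_g$ put $\rho(a)=\min\{\ell(U):R(U)\ge a\}$. Theorem 1 gives error at most $a+\gamma$ once
$$n\ge\frac{Cs\log p}{\min\{\rho(a),\gamma\}^2}.$$
Under the conditions of Theorem 2, level $a-\gamma$ is not attainable in polynomial time while $n\le c^2s\log p/\rho(a)^2$. Thus the least leaky subspace with error at least $a$ determines the required sample size, including its factor $\log p$.

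The constant can be determined in a **block factor model**. Fix the priors and a centered latent vector $\xi\in\mathbb R^d$ that is Gaussian, possibly singular, within each group. Block $l$ consists of the $t$ variables
$$t^{-1/2}\xi_l+Z_{jl},\qquad j=1,\dots,t,\tag{3}$$
where the $Z_{jl}$ are independent standard normal. These $s=td$ variables appear in unknown order among $p-s$ independent standard normal variables. Attainment now means attainment uniformly over the order.

Let $\zeta=\xi+\mathcal N(0,I_d)$ be the vector of normalized block sums. For $A\subset\{1,\dots,d\}$ and $l\notin A$, define
$$w_l(A)=E\left[\{E(\xi_l\mid Y,\zeta_A)\}^2\right].$$
For $\alpha>0$, put $A_0=\varnothing$ and $A_{i+1}=A_i\cup\{l\notin A_i:\alpha w_l(A_i)>1\}$. This sequence is constant from $A_d$ onward. Let $R^{(\alpha)}$ be the Bayes error based on $\zeta_{A_d}$.

**Theorem 3.** *Fix a block factor model and $\alpha>0$ such that $\alpha w_l(A)\ne1$ for all $A$ and $l\notin A$. There is $a_0$, depending on the model and $\alpha$, such that the following holds when*
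$$t\to\infty,\qquad s^{a_0}\le p\le s^{\mathcal O(1)},\qquad n\sim2\alpha t\log p.$$
*Every level above $R^{(\alpha)}$ is attained in polynomial time. Under (H), no level below $R^{(\alpha)}$ is.*

The polynomial-time learning curve is thus an explicit step function. It is attained by iterated screening, in the spirit of Fan and Lv (2008) and Jiang and Liu (2014).

## 4 Examples

**Model 1: one projection is not enough.** Take two equally likely groups with $m_1=-m_2=e_1$, $\Lambda_1=I+D$ and $\Lambda_2=I-D$. Let $D$ be symmetric, invertible and tridiagonal, with nonzero off-diagonal entries and $\|D\|_2<1$. Then $\mathcal K=\mathbb R^r$, so the iterated method is Bayes consistent when $n\gg s\log p$.

The population MGQDA projection has dimension at most two. The Bayes boundary has a nonsingular quadratic part and so is not a cylinder. Hence that projection has error strictly above $R^*$ when $r\ge3$.

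**Model 2: an extra group removes a barrier.** Take $r=1$ and, before standardization, equally likely groups $\mathcal N(0,1)$, $\mathcal N(0,2)$ and $\mathcal N(1,1)$. Here $\mathcal K=\mathbb R$, so the three-group Bayes error is efficiently attainable.

For the first two groups alone, $\mathcal K=\{0\}$. Under the conditions of Corollary 1(ii), no efficient rule trained only on those two groups is guaranteed to beat guessing by a fixed margin. This is a computational reason to fit the groups jointly.

**Model 3: a learning curve with two steps.** Let $Y$ be uniform on $\{-1,1\}$ and let $\eta\sim\mathcal N(0,1)$ be independent of it. Take $\xi_1=Y+\eta$ and $\xi_2=Y\eta$ in (3). Then $w_1(\varnothing)=1$, $w_2(\varnothing)=0$ and $w_2(\{1\})=1/2$.

The limit in Theorem 3 is $1/2$ below $n=2t\log p$. It is $\Phi(-1/\sqrt2)$ between $2t\log p$ and $4t\log p$, and $R^*$ above $4t\log p$. The second block is found although its marginal law is the same in both groups.

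## 5 Discussion

For low-dimensional cores, in the stated range and under (H), projection loses nothing relative to other efficient methods, provided that it is iterated. Covariance differences can be learned at the sample size of linear discriminant analysis when the covariances connect them to a mean difference.

The results have limits. The lower bounds are conditional, and Theorem 2 takes the worst case over distributions with a given core. That theorem also requires $nr^3\le s^{2-\delta}$, so cores with $r$ comparable to $s$ remain open. Assumption (A2) is stronger than sparsity of the MGQDA directions alone. We do not claim that the additive term in Theorem 1, or its dependence on $r$, is optimal.

## Appendix

### A. Proof of Theorem 1

We use two standard facts.

First, consider two Gaussian classification models in any dimension, with covariance eigenvalues in $[c,C]$. By the Gaussian divergence formula and Pinsker's inequality, their joint laws satisfy
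$$\operatorname{TV}\le C\sum_g\left(|\pi_g-\pi_g'|+\|\mu_g-\mu_g'\|_2+\|\Sigma_g-\Sigma_g'\|_F\right).\tag{4}$$
Their Bayes errors differ by at most $\operatorname{TV}$. The Bayes rule of one has excess error at most $2\operatorname{TV}$ under the other.

Second, Gaussian covariance concentration and a union bound over supports (Vershynin, 2018, Chapter 4) give an event of probability at least $1-1/p$ on which
$$|\widehat\pi_g-\pi_g|+|u^\top(\bar X_g-\mu_g)|+|u^\top(\widehat\Sigma_g-\Sigma_g)v|\le C\varepsilon\tag{5}$$
for all $g$ and all $2q$-sparse unit vectors $u,v$. We work on this event. The same bounds follow for $\bar X-\mu$ and $\widehat\Sigma-\Sigma$.

Splitting a vector into disjoint pieces extends (5) to $kq$-sparse arguments, at a cost of $\sqrt k$ for each such argument. By (4), sample QDA on any subspace $V$ of dimension at most $k$, supported on at most $kq$ variables, therefore satisfies
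$$\operatorname{Err}\le R(V)+Ck^{3/2}\varepsilon.\tag{6}$$
Here $R(V)$ is the Bayes error based on $P_VX$. The bound is uniform, so it applies to $V_J$.

**Lemma 1.** *Let $x^*$ be $s$-sparse with $\|x^*\|_2\le C$. Suppose $|u^\top(y-\Sigma x^*)|\le\sigma$ for every $2q$-sparse unit $u$. Then $\|\operatorname{Solve}(y)-x^*\|_2\le C(\sigma+\varepsilon)$.*

*Proof.* Let $w=x^i-\kappa^{-1}(\widehat\Sigma x^i-y)$. Let $F$ be the union of the support of $x^*$ and the coordinates retained by $H_q$.

At most $s$ entries of $w_F$ are discarded. Each is no larger in absolute value than any retained entry outside the support of $x^*$, and there are at least $q-s$ such entries. Hence
$$\|x^{i+1}-x^*\|_2\le\left(1+\sqrt{s/(q-s)}\right)\|(w-x^*)_F\|_2\le\left(1+\tfrac1{4\kappa^2}\right)\|(w-x^*)_F\|_2.$$
Also,
$$w-x^*=(I-\Sigma/\kappa)(x^i-x^*)-\kappa^{-1}(\widehat\Sigma-\Sigma)x^i+\kappa^{-1}(y-\Sigma x^*).$$
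Since $\|I-\Sigma/\kappa\|_2\le1-\kappa^{-2}$, (5) gives, for small $\varepsilon$,
$$\|x^{i+1}-x^*\|_2\le\left(1-\tfrac1{2\kappa^2}\right)\|x^i-x^*\|_2+C(\sigma+\varepsilon).$$
The prescribed number of steps reduces the initial error to $Cn^{-1/2}\le C\varepsilon$. ∎

**Step 1: the iteration is nearly block tridiagonal.** Let $Z_j^*$ be the matrix of exact targets, $\beta_g$ or $T_gv$, in round $j$. Its columns lie in the column space of $B$ for every $v$, so they are $s$-sparse and $Z_j^*$ has rank at most $r$. By Lemma 1, each column is estimated within $C\sqrt k\,\varepsilon$.

In case (a), the Eckart–Young theorem gives $\|P_{V_j}^\perp Z_j\|_F\le\|Z_j-Z_j^*\|_F$. In case (b), the left side is zero because $Z_j$ has at most $G^j\le b$ columns. In both cases,
$$\sum_j\|P_{V_j}^\perp Z_j^*\|_F^2\le Ck^2\varepsilon^2.$$

Now standardize, replacing $X$ by $\Sigma^{-1/2}(X-\mu)$ and $V_j$ by $\Sigma^{1/2}V_j$. Identify $\mathcal S=\operatorname{col}(\Sigma^{1/2}B)$ with $\mathbb R^r$. Group $g$ has mean $m_g\in\mathcal S$ and covariance $I+D_g$, where $D_g=\Sigma^{1/2}T_g\Sigma^{-1/2}$ is symmetric with range in $\mathcal S$. Definition (1) extends to subspaces of $\mathbb R^p$, with $D_g$ in place of $\Lambda_g$.

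Write $P_j=P_{V_j}$. Standardizing changes the preceding bounds by a constant factor. With $\Delta=Ck\varepsilon$, we obtain
$$\sum_g\|P_1^\perp m_g\|_2^2\le\Delta^2,\qquad \sum_g\|P_{j+1}^\perp D_gP_j\|_F^2\le\Delta^2\quad(j<J).\tag{7}$$
Put $E_j=P_j-P_{j-1}$ and $\lambda_j^2=\sum_g\|E_{j+1}D_gE_j\|_F^2$. The orthogonal decomposition
$$P_j^\perp D_gP_j=E_{j+1}D_gE_j+E_{j+1}D_gP_{j-1}+P_{j+1}^\perp D_gP_j$$
then gives
$$\ell(V_j)^2\le\lambda_j^2+3\Delta^2\qquad(1\le j<J).\tag{8}$$

**Step 2: some round has small leakage.** In case (b), the blocks $E_{j+1}D_gE_j$ are mutually orthogonal. Thus $\sum_j\lambda_j^2\le L$, and some $\lambda_j^2\le L/(J-1)$.

In case (a), suppose that for each $i=0,\dots,r$ there are a group $g_i$ and unit vectors $x_i\in\operatorname{col}E_{3i+1}$ and $y_i\in\operatorname{col}E_{3i+2}$ with $y_i^\top D_{g_i}x_i>r\Delta$. Consider the $(r+1)\times(r+1)$ matrix with entries $y_{i'}^\top D_{g_i}x_i$.

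For $i'\ne i$, the two vectors belong to blocks whose indices differ by at least two. By (7) and symmetry, the entry has absolute value at most $\Delta$. The matrix is therefore strictly diagonally dominant, hence invertible. But the $r+1$ vectors $D_{g_i}x_i$ lie in the $r$-dimensional space $\mathcal S$, a contradiction.

So some $j<J$ has $\max_g\|E_{j+1}D_gE_j\|_2\le r\Delta$. Each such block has rank at most $r$, and therefore $\lambda_j\le Cr^{3/2}\Delta$.

**Step 3: passing to the core.** The space $V_j$ may contain pure noise directions and poorly estimated ones. The next lemma shows that they do no harm.

**Lemma 2.** *For every subspace $V\subset\mathbb R^p$ there is $U\subset\mathcal S$ with $\ell(U)\le2\ell(V)$ and $R(V)\le R(U)+C\ell(V)$.*

*Proof.* Let $u_1,\dots,u_r$ be an orthonormal eigenbasis of $P_{\mathcal S}P_VP_{\mathcal S}$ on $\mathcal S$, with eigenvalues $\tau_i\in[0,1]$. In this basis,
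$$\ell(V)^2=\sum_g\Big\{\sum_i(1-\tau_i)m_{g,i}^2+\sum_{i,j}(1-\tau_i)\tau_jD_{g,ij}^2\Big\}.$$
Take $U=\operatorname{span}\{u_i:\tau_i>1/2\}$. Comparing terms gives $\ell(U)^2\le4\ell(V)^2$.

For $\tau_i>1/2$, the vectors $v_i=\tau_i^{-1/2}P_Vu_i$ are orthonormal in $V$, and $P_{\mathcal S}v_i=\sqrt{\tau_i}\,u_i$. The features $v_i^\top X$ have means $\sqrt{\tau_i}\,m_{g,i}$ and covariances $1\{i=j\}+\sqrt{\tau_i\tau_j}\,D_{g,ij}$. For these indices,
$$(1-\sqrt{\tau_i})^2\le1-\tau_i,\qquad(1-\sqrt{\tau_i\tau_j})^2\le2(1-\tau_i)\tau_j+2(1-\tau_j)\tau_i.$$
The parameters of these features thus differ from those of the features $u_i^\top X$ by at most $C\ell(V)$. Now apply (4). ∎

Since $R(V_J)\le R(V_j)$, Lemma 2 and (6) give
$$\operatorname{Err}\le R_{2\ell(V_j)}+C\ell(V_j)+Ck^{3/2}\varepsilon.$$
In case (a), $k\le Cr^2$. In case (b), $k\le\varepsilon^{-1/3}$ and $J-1\ge c\log(1/\varepsilon)$. Substituting (8) and Step 2 proves the theorem. ∎

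### B. Proof of Theorem 2

The following reduction is used for both lower bounds.

Let $O=(X^\circ,Y)$ be a Gaussian classification model with $\pi_g\ge1/\kappa$ and Bayes error $R^\circ$. Given $O$, let $\xi\sim\mathcal N_d(h(O),\Omega_Y)$. Assume that $h$ is affine within each group and that $0\preceq\Omega_g\preceq\theta I$ for a constant $\theta$. Form $X\in\mathbb R^p$ by appending to $X^\circ$ the $td$ variables (3) and independent standard normal variables, in unknown order.

**Lemma 3.** *Assume (H), and fix $\delta\in(0,1)$ and $u>0$. Suppose that*
$$\dim X^\circ+td\le s\le n,\qquad nd\le t^{2-\delta},\qquad p\le s^{\mathcal O(1)},\qquad \frac nt\max_lE\,h_l(O)^2\le u\log p.$$
*Suppose also that one of the following holds:*

*(i) $p\ge s^{2+\delta}$, and $u$ is sufficiently small in terms of $\delta$;*

*(ii) $u<2$, and $p\ge s^{a_0}$ with $a_0$ sufficiently large in terms of $u$.*

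*Then, for every fixed $\gamma>0$, no polynomial-time method attains level $R^\circ-\gamma$ uniformly over the order.*

*Proof.* We turn such a method into a test for (H), with $\delta/4$ in place of $\delta$. The dimension in that problem is $p_0=\lceil t^{2+\delta/4}\rceil$. The assumptions imply $s\le t^2$, $d\le\sqrt n$ and $p_0d\le2s^{2+\delta/4}$. Put $N=n+\lceil\sqrt n\rceil$. At least $Nd$ observations are available.

**Creating the covariances.** Arrange the observations as the columns of matrices $S_1,\dots,S_N\in\mathbb R^{p_0\times d}$. Draw independent copies $O_i$ of $O$ and standard Gaussian matrices $Z_i'$, and set
$$W_i=S_i(\Omega_{Y_i}/\theta)^{1/2}+Z_i'(I-\Omega_{Y_i}/\theta)^{1/2}+t^{-1/2}\mathbf 1\,h(O_i)^\top.$$
Each position $(j,l)$ gives a data column $(W_{i,jl})_{i\le N}$. Write $\psi_l=t^{-1/2}(h_l(O_i))_{i\le N}$.

Under the alternative, $S_i=\sqrt\theta\,v\eta_i^\top+Z_i$ with $\eta_i$ and $Z_i$ standard Gaussian. The $td$ columns with $j\in\operatorname{supp}v$ then follow (3) exactly, with $\xi_i=h(O_i)+\Omega_{Y_i}^{1/2}\eta_i$. Given the $O_i$, the other columns are independent $\mathcal N(\psi_l,I_N)$ vectors. Under the null, all columns are of this second kind.

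**Hiding the unwanted means.** Within each group $h_l(O)$ is Gaussian, so $Eh_l^4\le3\kappa(Eh_l^2)^2$. Chebyshev's inequality and a union bound over $d\le\sqrt n$ indices give
$$\max_l\|\psi_l\|_2^2\le\sigma^2:=(u+o(1))\log p$$
with probability tending to one. Condition on $O_1,\dots,O_N$ satisfying this bound.

Let $\varphi$ and $\varphi_l$ be the densities of $\mathcal N(0,I_N)$ and $\mathcal N(\psi_l,I_N)$, and put $M=p/s^{2+\delta/2}$. In case (i), $\log M\ge(\delta/6)\log p$. In case (ii), $\log M\ge(1-3/a_0)\log p$. In either case, our choice of constants ensures that $\log M>\sigma^2/2$ and that
$$\omega:=\max_lP_{\varphi_l}(\varphi_l/\varphi>M)\le\exp\left\{-\frac{(\log M-\sigma^2/2)^2}{2\sigma^2}\right\}\le s^{-3}.$$

Draw $p_1=p-\dim X^\circ-td\ge p/2$ independent columns from $\varphi$. Independently give each column $x$ at most one mark, choosing mark $l$ with probability
$$d^{-1}\min\left\{1,\frac{\varphi_l(x)}{M\varphi(x)}\right\}.$$
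Given the marks, the columns are independent. Those marked $l$ have density $\widetilde\varphi_l\propto\min(M\varphi,\varphi_l)$, which satisfies
$$\operatorname{TV}(\widetilde\varphi_l,\varphi_l)\le\omega,\qquad\widetilde\varphi_l\le2M\varphi.$$
The expected number of marks of each type is at least $p/(4dM)\gg p_0$. By a Chernoff bound, every type occurs at least $p_0$ times with probability tending to one.

Delete the first $p_0-t$ columns of each type. Insert all $p_0d$ columns obtained from the $W_i$, shuffle uniformly, and append the result to $(X_i^\circ)_{i\le N}$. This gives $p$ variables.

Under the alternative, the inserted columns outside $\operatorname{supp}v$ can be coupled with the deleted columns, with failure probability at most $p_0d\omega=o(1)$. The output is therefore within $o(1)$ in total variation of $N$ observations from the target model, with a uniformly random order of variables.

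Under the null, the same coupling leaves $p_1$ noise columns and $td$ independent columns with densities $\varphi_l$. Replace these densities by $\widetilde\varphi_l$, at a cost of at most $s\omega$. Inserting one such column at a random position among $m\ge p_1$ noise columns gives the likelihood ratio
$$\frac1{m+1}\sum_{j=1}^{m+1}\frac{\widetilde\varphi_l(x_j)}{\varphi(x_j)}$$
with respect to pure noise. Its variance is at most $2M/p_1$, so each insertion costs at most $\sqrt{M/p}$ in total variation. The total cost is at most $s\sqrt{M/p}=s^{-\delta/4}$. The output is therefore within $o(1)$ of the $O_i$ with independent noise appended.

**The test.** Train the method on the first $n$ rows. Reject the null if its error rate on the other $\lceil\sqrt n\rceil$ rows is below $R^\circ-\gamma/2$.

With only noise appended, every classifier has error at least $R^\circ$. In the target model, the fitted classifier has error at most $R^\circ-\gamma$ with probability tending to one. By Hoeffding's inequality, both testing errors vanish. The construction takes time polynomial in $t$, contradicting (H). ∎

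*Proof of Theorem 2.* Choose $U$ with $\ell(U)\le c\varepsilon$ and $R(U)=R_{c\varepsilon}$. If $U=\mathbb R^r$ for infinitely many $s$, the claim follows from $\operatorname{Err}\ge R^*$. Otherwise put $d=r-\dim U$ and $t=\lfloor s/(2d)\rfloor$. Since $r\le s^{1/3}$, for large $s$ we have
$$\dim U+td\le s,\qquad td\ge s/4,\qquad nd\le16t^2s^{-\delta}\le t^{2-\delta/2}.$$

Write $\zeta=(X^\circ,\zeta')$ in orthonormal coordinates on $U$ and $U^\perp$. Given $O=(X^\circ,Y)$, we have $\zeta'\sim\mathcal N(f(O),\Psi_Y)$. The Schur complements $\Psi_g$ have eigenvalues in $[1/\kappa,\kappa]$. The Gaussian regression formula gives
$$E(\|f(O)\|_2^2\mid Y=g)\le\|P_U^\perp m_g\|_2^2+\kappa\|P_U^\perp\Lambda_gP_U\|_F^2,$$
so $E\|f(O)\|_2^2\le\kappa\ell(U)^2$.

Choose the basis of $U^\perp$ so that $Eff^\top$ has constant diagonal, which is possible for any symmetric matrix. Set $h=\sqrt\kappa f$ and $\Omega_g=\kappa\Psi_g-I$. Then $0\preceq\Omega_g\preceq\kappa^2I$, and
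$$\frac nt\,Eh_l^2\le\frac{n\kappa^2\ell(U)^2}{td}\le4\kappa^2c^2\log p.$$
For small $c$, Lemma 3(i) applies with $\delta/2$ and $R^\circ=R(U)$.

It remains to place this model in $\mathcal P(\mathcal M,s,p)$. Multiply every appended variable by $\kappa^{-1/2}$, a known invertible transformation. Given $O$, the block sums divided by $\sqrt t$ now have mean $f(O)$ and covariance $(\Omega_Y+I)/\kappa=\Psi_Y$. The within-block contrasts and the remaining variables are independent $\mathcal N(0,1/\kappa)$ noise.

Thus $X$ is an orthogonal transformation of $\zeta$ together with such noise, and $\zeta$ is a function of at most $s$ variables. Assumptions (A1)–(A2) hold, and the core is $\mathcal M$. ∎

### C. Proof of Corollary 1

Here constants may depend on $r$. Part (i) follows from Theorem 1(a) and (2). Part (ii) follows from Theorem 2 with $\delta/2$, because $R_{c\varepsilon}\ge R(\mathcal K)$.

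For exhaustive search, minimize the Bayes error of the fitted Gaussian model over all $r$-dimensional subspaces supported on $s$ variables. By (4)–(5), the fitted and true laws are within $C\varepsilon$ uniformly over these subspaces. The resulting rule has error at most $R^*+C\varepsilon$.

Now let $n\gg s^2\log p$. Apply $\operatorname{Solve}$ to every $\bar X_g-\bar X$ and every $(\widehat\Sigma_g-\widehat\Sigma)e_j$, $j\le p$. Each output is within $C\varepsilon$ of its target. The targets span at most $r$ dimensions. By Cramer's rule, a basis of maximal volume among them expresses every target with coefficients in $[-1,1]$.

Searching over subsets of at most $r$ outputs therefore finds, in polynomial time, a span $V$ within $C\varepsilon$ of every output, and hence of every target. Since $B$ has at most $s$ nonzero rows, $\|P_V^\perp T_gB\|_F\le C\sqrt s\,\varepsilon$. After standardization,
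$$\|P_V^\perp m_g\|_2+\|P_V^\perp D_g\|_F\le C\sqrt s\,\varepsilon\to0.$$
By (4), the model is within $o(1)$ of the one with parameters $(P_Vm_g,\,I+P_VD_gP_V)$, for which $V$ is sufficient. Hence $R(V)\le R^*+o(1)$, and (6) completes the proof. ∎

### D. Proof of Theorem 3

**Lower bound.** If $A_d$ contains every block, then $R^{(\alpha)}=R^*$. Otherwise, let $X^\circ$ consist of the blocks in $A_d$. Given $O$, the remaining latent coordinates are Gaussian with bounded covariance, and their conditional means satisfy
$$\frac nt\,Eh_l(O)^2=\{2\alpha w_l(A_d)+o(1)\}\log p.$$
Since $\alpha w_l(A_d)<1$ for each remaining $l$, Lemma 3(ii) applies with $\delta=1/2$.

**Method.** Start with an empty set $F$ of variables, and repeat the following $d$ times.

1. Compute the scores on the $d$ leading eigenvectors of the sample second-moment matrix of $X_F$. Use no scores if $F$ is empty.
2. Let $\mathcal W\subset\mathbb R^n$ be spanned by the group indicators and their entrywise products with the score vectors.
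3. Add to $F$ each variable whose data column $x$ satisfies $\|P_{\mathcal W}x\|_2^2>2\log p+\sqrt{\log p}$.

Finally, apply sample QDA to the scores of the final set.

**Analysis.** Consider one round in which $F$ is the deterministic union of the blocks in a set $A$. The second-moment matrix of $X_F$ is $I+B_A\Xi B_A^\top$, where $B_A$ contains the normalized block indicators and $\Xi=E\xi_A\xi_A^\top$. Let $\mathcal S_A=B_A\operatorname{col}(\Xi)$. The part of $X_F$ orthogonal to $\mathcal S_A$ is independent noise.

Since $s/n\to0$, the sample moments of $X_F$ are consistent in operator norm. By the Davis–Kahan theorem, every unit vector of $\mathcal S_A$ is within $o_P(1)$ of the leading $d$-dimensional sample eigenspace.

Fix $l\notin A$, and let $\mathbf h\in\mathbb R^n$ contain the sample values of $E(\xi_l\mid Y,X_F)$. Within each group, this conditional mean is affine in $P_{\mathcal S_A}X_F$. Therefore
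$$\operatorname{dist}(\mathbf h,\mathcal W)=o_P(\sqrt n),\qquad\|\mathbf h\|_2^2=nw_l(A)+o_P(n).$$
Given the labels and $X_F$, the residual vector $\boldsymbol\xi_l-\mathbf h$ has independent centered entries of bounded variance. As $\dim\mathcal W\le G(d+1)$, its projection onto $\mathcal W$ has norm $\mathcal O_P(1)$. Consequently,
$$\|P_{\mathcal W}\,t^{-1/2}\boldsymbol\xi_l\|_2^2=\{2\alpha w_l(A)+o_P(1)\}\log p.$$

The noise columns of variables outside $F$ are independent of $\mathcal W$. Their squared projections are chi-squared with bounded degrees of freedom. With probability tending to one, all of them lie below the threshold, and those belonging to the $s$ block variables are at most $3\log s\le(3/a_0)\log p$.

For large $a_0$, the triangle inequality now shows that the round adds exactly the blocks with $\alpha w_l(A)>1$. Apply this to the deterministic sets $A_0,\dots,A_{d-1}$. With probability tending to one, the final set consists of the blocks in $A_d$.

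Its score space asymptotically contains $\mathcal S_{A_d}$. By (4) and consistency of the sample moments, the final rule has error at most $R^{(\alpha)}+o_P(1)$. ∎

### E. Hypothesis (H) from Planted Clique

The $k$-part bipartite planted clique conjecture (Brennan and Bresler, 2020) concerns a matrix of independent fair bits, with $k$ blocks of $m$ rows and with $p_0$ columns, all sizes being polynomially related. Under the alternative, one random row from each block and $t$ random columns form an all-ones submatrix. The conjecture states that efficient detection is impossible if $k=o(\sqrt{km})$ and $t=o(\sqrt{p_0})$. We read it with the same conventions as (H). The following argument is a version of their rotation technique.

Take $k=\lceil t^{1-\delta/2}\rceil$, $m=\lceil t^{1-\delta/4}\rceil$ and $p_0=\lceil t^{2+\delta}\rceil$. Then $\nu=3\sqrt{\theta m/t}$ is polynomially small. For such $\nu$, an efficient randomized map sends a fair bit to $\mathcal N(0,1)$ and the constant $1$ to $\mathcal N(\nu,1)$, each within any prescribed inverse-polynomial total variation distance (Ma and Wu, 2015). Apply it to every entry.

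For each block, draw an independent $m\times m$ standard Gaussian matrix $H$. With probability tending to one, all of these satisfy $\|H\|_2\le3\sqrt m$. Multiply the block on the left by $H/(3\sqrt m)$, and add independent $\mathcal N(0,I-HH^\top/(9m))$ noise to each column.

Given $H$, the total noise is standard Gaussian. Under the alternative, each planted column also contains $\sqrt{\theta/t}$ times the same column of $H$. Up to $o(1)$ in total variation, the $km\ge t^{2-\delta}$ rows are therefore independent draws from $\mathcal N(0,I)$ under the null and from $\mathcal N(0,I+\theta vv^\top)$ under the alternative. A test violating (H) would thus violate the conjecture. ∎
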